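# An Existence Theorem of Zero Points with Variable Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a compact neighbourhood retract in $\mathbb{R}^n$ and $\phi$ an upper semi-continuous mapping from $X$ to the compact, acyclic subsets of $\mathbb{R}^m$, where $2\le m\le n$. For convex $X$, convex values and $m=n$, Herings, Koshevoy, Talman and Yang proved that $\phi$ has a zero point if, after multiplication by one fixed nonsingular matrix, it satisfies two conditions at every normal vector. We let the matrix vary continuously with the boundary point and the normal vector, without requiring it to extend to the interior. If $X$ has odd Euler characteristic, the matrices have rank $m$, and $m$ exceeds the Hurwitz–Radon number $\rho(n)$, then a zero point still exists. The two conditions are needed only where the normal vector lies in the range of the matrix. For $m\le\rho(n)$ the statement fails on every $X$, so that for square matrices the exceptional dimensions $n\ge2$ are exactly $2$, $4$ and $8$. When $m=n$ or $mn$ is even, we determine all connected compact sets of positive reach on which such a theorem holds. For convex domains and convex values we also admit singular matrices of constant rank greater than $\rho(n)$. Finally, we give applications to polytopes and to closed coverings.

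**Keywords:** zero point, stationary point, normal cone, Euler characteristic, Hurwitz–Radon number, intersection point.

## 1 Introduction

Equilibrium models often lead to a system of equations or inclusions about which much is known on the boundary of the domain and little in its interior. Zero point theorems turn such boundary information into a solution. On a compact, convex set two criteria are classical. The first, which comes from Hartman and Stampacchia (1966) and Eaves (1971), asks that the images contain no nonzero outward normal. The second, which comes from Fan (1972), asks that every outward normal have a non-positive inner product with some element of the image.

Herings, Koshevoy, Talman and Yang (2004) unified the two criteria. They multiply the mapping $\phi$ by a fixed nonsingular matrix $A$ and, for each normal vector $v$ at a point $x$, cut $A\phi(x)$ with a convex set $\pi(v)$. The part that remains must be non-empty, and it must avoid the ray through $v$ unless it contains the origin.

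It is natural to let $A$ vary. In the boundary condition of Smale (1976), for instance, the relevant matrix is the inverse Jacobian, which changes from point to point and need not exist in the interior. A continuous nonsingular matrix $A(x)$ defined on the whole domain can be absorbed into $\phi$, and nothing is gained. A matrix defined only on the boundary appears to give too much freedom. In the plane it can rotate a nonzero constant vector so that it points into the disc at every point of the circle.

In this paper we show that this failure is exceptional. Write $n=2^{c+4d}k$ with $k$ odd and $0\le c\le3$, and let $\rho(n)=2^c+8d$. Consider $m$ equations, $2\le m\le n$, on a compact, convex set. The fixed matrix can be replaced by an arbitrary continuous field $A(x,v)$ of $n\times m$ matrices of rank $m$ if and only if $m>\rho(n)$. For $m=n$ this means $n\ne2,4,8$. The result holds on every compact neighbourhood retract of odd Euler characteristic. It allows acyclic instead of convex values, and it imposes conditions only where $v$ lies in the range of $A(x,v)$. In the admissible even dimensions it applies to functions on a ball of every odd degree, whereas a fixed matrix detects only the degrees $\pm1$.

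Earlier extensions of the classical criteria go in other directions. Ben-El-Mechaiekh and Kryszewski (1997) treat compact neighbourhood retracts of nonzero Euler characteristic and certain non-convex values, and we borrow their idea of defining normals through a retraction. Related results on non-convex domains are in Cornet and Czarnecki (2001) and Cornet (2002). Fonda and Gidoni (2016) reach degrees other than $\pm1$ for functions on convex bodies by prescribing cones to be avoided. A recent account of normal cone criteria is Nguyen and Doan (2026). With variable matrices a nonzero Euler characteristic is no longer enough, and Section 4 identifies what replaces it.

The topological input is classical. For a function on a ball and $m=n$, the result is a reformulation of the non-parallelizability of spheres, due to Bott and Milnor (1958) and Kervaire (1958). In general we rely on Adams (1962, 1963, 1965). The parity statement in Lemma 2.4 is closely related to the theorem of Bredon and Kosinski (1966) on stably parallelizable manifolds, and its proof follows the $J$-group approach to vector fields, as in Woodward (1973). Acyclic values are handled by the method of Eilenberg and Montgomery (1946). The contribution here is the general zero point theorem, its version for singular matrices, and the classification of domains.

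Section 2 describes the problem and the tools. Section 3 contains the existence results, and Section 4 shows in what sense they are sharp. Section 5 deals with polytopes and Section 6 with intersection points.

## 2 The Zero Point Problem

Throughout, $2\le m\le n$ and $S^{n-1}$ is the unit sphere of $\mathbb{R}^n$. Cohomology is Čech cohomology, with integer coefficients unless stated otherwise. A compact set is *acyclic* if it is non-empty and has the cohomology of a point. Non-empty compact sets that are convex or contractible are acyclic.

Let $X\subset\mathbb{R}^n$ be non-empty and compact, and let $r:U\to X$ be a retraction of an open neighbourhood $U$ of $X$. The Euler characteristic of $X$ is denoted by $\chi(X)$ and the distance to $X$ by $d$. For $q\in U\setminus X$ put
$$\nu(q)=\frac{q-r(q)}{\|q-r(q)\|}.$$

**Definition 2.1** The *normal bundle* $\mathcal N$ of $X$ is the set of pairs $(x,v)\in X\times S^{n-1}$ that are limits of sequences $(q_i,\nu(q_i))$ with $q_i\in U\setminus X$.

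The set $\mathcal N$ is compact and lies over the boundary $\mathrm{bd}(X)$. We say that $X$ has *positive reach* if every point near $X$ has a unique nearest point in $X$. In that case $r$ is always taken to be the nearest point projection. In particular, if $X$ is convex, then $\chi(X)=1$ and $\mathcal N$ consists of the pairs $(x,v)$ with $v$ a unit vector in the usual normal cone $N(X,x)$.

Let $\phi$ be an upper semi-continuous mapping from $X$ to the compact, acyclic subsets of $\mathbb{R}^m$. Its graph is compact, and so is its set of *zero points*
$$Z=\{x\in X\mid 0^m\in\phi(x)\}.$$
Write $R(v)=\{\lambda v\mid\lambda\ge0\}$. The theorem of Herings, Koshevoy, Talman and Yang (2004) is the following.

**Theorem 2.2** *Let $X$ be convex, $m=n$, and $\phi$ convex-valued. Let $A$ be a nonsingular matrix and $\pi$ an upper semi-continuous mapping from the unit ball to the closed, convex subsets of $\mathbb{R}^n$. Assume that, whenever $v\in N(X,x)$ and $\|v\|\le1$, the set $A\phi(x)\cap\pi(v)$ is non-empty and its intersection with $R(v)$ is empty or contains $0^n$. Then $Z\neq\emptyset$.*

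For non-convex sets, tangency is expressed through
$$d^\circ(x;z)=\limsup_{x'\to x,\ s\downarrow0}\frac{d(x'+sz)-d(x')}{s}.$$
This function is upper semi-continuous in $(x,z)$ and sublinear in $z$, and $T(X,x)=\{z\mid d^\circ(x;z)\le0\}$ is the tangent cone of Clarke (1983). The set $X$ is an *$\mathcal L$-retract* if $r$ can be chosen with $\|q-r(q)\|\le Ld(q)$ on $U$ for some constant $L$. The next theorem is a finite-dimensional case of a result of Ben-El-Mechaiekh and Kryszewski (1997).

**Theorem 2.3** *Let $X$ be an $\mathcal L$-retract with $\chi(X)\ne0$, let $m=n$, and let $\phi$ be convex-valued. If $\phi(x)\cap T(X,x)\ne\emptyset$ for all $x\in X$, then $Z\ne\emptyset$.*

Both theorems will be recovered in Section 3. Besides standard algebraic topology we use the following published facts.

**(F1)** A closed continuous surjection between metric spaces with compact acyclic fibres induces an isomorphism in cohomology. A cohomology class of a metric space that vanishes on a compact subset vanishes on a neighbourhood of that subset. See Spanier (1966, Sections 6.9 and 6.6).

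**(F2)** The largest number of pointwise linearly independent continuous tangent vector fields on $S^{n-1}$ is $\rho(n)-1$. See Adams (1962).

**(F3)** Let $\xi$ and $\eta$ be real vector bundles of equal rank over a finite complex, and let $k\ge1$. If there is a fibrewise map between their sphere bundles of degree $\pm k$ on each fibre, then for some $s\ge0$ the sphere bundles of the Whitney multiples $k^s\xi$ and $k^s\eta$ are fibre homotopy equivalent. See Adams (1963, Theorem 1.1).

**(F4)** Let $\gamma$ be the canonical line bundle over $\mathbb{R}P^{m-1}$ and let $l\geq1$. The sphere bundle of $l\gamma$ is stably fibre homotopy trivial if and only if $\rho(l)\ge m$. This is the computation of $J(\mathbb{R}P^{m-1})$ in Adams (1965, Section 6).

Let $\sigma\in H^{m-1}(S^{m-1})$ and $\tau\in H^{n-1}(S^{n-1})$ be the standard generators. A class on a factor of a product and its pullback to the product are denoted by the same letter.

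**Lemma 2.4** *Let $M\subset\mathbb{R}^n$ be a compact, connected, oriented $C^1$ hypersurface without boundary, with generator $\mu\in H^{n-1}(M)$. Let $B$ be a continuous field of $n\times m$ matrices of rank $m$ on $M$. Define $b:M\times S^{m-1}\to S^{n-1}$ by $b(q,y)=B(q)y/\|B(q)y\|$, and write, by the Künneth formula,*
$$b^*\tau=t\mu+\theta\sigma,\qquad t\in\mathbb Z,\quad\theta\in H^{n-m}(M).$$

*(i) If $n$ is odd, then $t=0$. If $m>\rho(n)$, then $t$ is even.*

*(ii) If $m=n$, then $\theta=\operatorname{sign}\det B$. If $m<n$, then $\theta$ vanishes modulo $2$. If $n-m$ is odd, then $2\theta=0$.*

**Proof:** The integer $t$ is the degree of $b(\cdot,y)$ for every $y$. For $m=n$ the integer $\theta$ is the degree of $b(q,\cdot)$, which is the sign of $\det B(q)$. From $b(q,-y)=-b(q,y)$ we obtain
$$t\mu+(-1)^m\theta\sigma=(-1)^n(t\mu+\theta\sigma).$$
Hence $t=0$ for odd $n$, and $2\theta=0$ for odd $n-m$.

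Suppose that $t$ is odd. Choose a closed two-sided collar $M\times[-1,1]$ of $M$ in $\Sigma=\mathbb{R}^n\cup\{\infty\}$. Define $H:\Sigma\times S^{m-1}\to S^n\subset\mathbb{R}^n\times\mathbb{R}$ on the collar by
$$H((q,u),y)=\big(\sqrt{1-u^2}\,b(q,y),\,u\big).$$
Since $M$ separates $\Sigma$, we can extend $H$ by sending the rest of each side to the corresponding pole. Each $H(\cdot,y)$ is the collapse of $\Sigma$ onto the suspension of $M$, followed by the suspension of $b(\cdot,y)$. It therefore has degree $\pm t$.

Replacing $y$ by $-y$ changes the sign of the first $n$ coordinates of $H$. So $H$ defines a fibrewise map over $\mathbb{R}P^{m-1}$ from the trivial $n$-sphere bundle to the sphere bundle of $n\gamma\oplus\mathbb{R}$. By (F3) and (F4), $\rho(|t|^sn)\ge m$ for some $s$. Since $t$ is odd, $\rho(|t|^sn)=\rho(n)$. This proves (i).

Finally, let $m<n$ and take coefficients modulo $2$. The map $b$ induces $\bar b:M\times\mathbb{R}P^{m-1}\to\mathbb{R}P^{n-1}$, and the double cover $M\times S^{m-1}$ is the pullback of $S^{n-1}$ under $\bar b$. Thus $\bar b$ pulls the one-dimensional generator back to the generator $z$ of $H^1(\mathbb{R}P^{m-1};\mathbb Z_2)$. The transfer of a double cover is natural and is linear over the cohomology of the base. It sends $1$ to $0$, and the top class of a sphere to the top class of the projective space. Applying it to $b^*\tau=t\mu+\theta\sigma$ gives $z^{n-1}=\theta z^{m-1}$. The left side is zero because $m<n$, and so $\theta$ vanishes modulo $2$. □

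## 3 The Existence Results

A *matrix field* is a continuous map $A$ from $\mathcal N$ to the $n\times m$ matrices of rank $m$. Its *active set* is
$$K=\{(x,v)\in\mathcal N\mid v\in A(x,v)\mathbb{R}^m\}.$$
For $m=n$ we have $K=\mathcal N$. For $m<n$ the active set can be much smaller. For a constant matrix on a ball, for example, it is a sphere of dimension $m-1$.

**Theorem 3.1** *Let $\chi(X)$ be odd, let $A$ be a matrix field, and let $\pi$ be a mapping with closed graph from $K$ to the subsets of $\mathbb{R}^n$. Assume that for every $(x,v)\in K$:*

1. *The set $A(x,v)\phi(x)\cap\pi(x,v)\cap R(v)$ is empty or contains $0^n$;*
2. *The set $A(x,v)\phi(x)\cap\pi(x,v)$ is acyclic.*

*Assume also that at least one of the following holds:*

*(a) $m>\rho(n)$;*

*(b) some unit vector is not a positive multiple of the first column of any $A(x,v)$, $(x,v)\in\mathcal N$.*

*Then $\phi$ has a zero point. Moreover, if $x\notin Z$ for all $(x,v)\in K$, then $H^{m-1}(X\setminus Z)\ne0$, and if in addition $X$ is convex, then $Z$ has covering dimension at least $\dim X-m$.*

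**Proof:** All assertions except the dimension bound follow if we refute the statement

$(*)$ $\quad x\notin Z$ for all $(x,v)\in K$, and either $Z=\emptyset$ or $H^{m-1}(X\setminus Z)=0$.

Assume $(*)$. Steps 1 to 3 use neither the parity of $\chi(X)$ nor (a) or (b).

*Step 1: a class that vanishes near the active set.* Let $G=\{(x,y')\mid x\in X\setminus Z,\ y'\in\phi(x)\}$. The projection $G\to X\setminus Z$ is closed and has acyclic fibres. By (F1) there is a class $\omega\in H^{m-1}(X\setminus Z)$ whose pullback to $G$ equals the pullback of $\sigma$ under $(x,y')\mapsto y'/\|y'\|$. On the space
$$E=r^{-1}(X\setminus Z)\times S^{n-1}\times S^{m-1}$$
consider the class $\beta=\sigma-(-1)^mr^*\omega$. Define the compact sets
$$C=\{(x,v,y)\in\mathcal N\times S^{m-1}\mid A(x,v)y\in R(v)\},$$
$$\widehat C=\{(x,v,y,y')\mid(x,v,y)\in C,\ y'\in\phi(x),\ A(x,v)y'\in\pi(x,v)\}.$$
The set $C$ projects onto $K$, so $C\subset E$ by $(*)$. Since $A(x,v)$ is injective, Condition 2 says that the fibres of $\widehat C\to C$ are acyclic.

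On $\widehat C$ we have $y\ne y'/\|y'\|$. Otherwise $A(x,v)y'$ would lie in the set of Condition 1. That set would then contain $0^n$, and injectivity would give $x\in Z$. It follows that the maps $y$ and $-y'/\|y'\|$ from $\widehat C$ to $S^{m-1}$ are homotopic, by normalizing the segment between them. Hence $\beta$ pulls back to zero on $\widehat C$. By (F1), $\beta$ vanishes on $C$, and therefore on an open neighbourhood $O$ of $C$ in $E$.

*Step 2: a hypersurface around $X$.* Extend the entries of $A$ continuously to $\mathbb{R}^n\times S^{n-1}$. Let $W\subset U$ be a compact $n$-dimensional $C^1$ manifold with $X\subset\mathrm{int}(W)$. Regular sublevel sets of smooth functions provide such manifolds inside every neighbourhood of $X$. For $q\in\mathrm{bd}(W)$ put $B(q)=A(q,\nu(q))$.

If $W$ lies in a sufficiently small neighbourhood of $X$, then $B$ has rank $m$ everywhere, and for all $q\in\mathrm{bd}(W)$ and $y\in S^{m-1}$,
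$$B(q)y\in R(\nu(q))\quad\Longrightarrow\quad(q,\nu(q),y)\in O.\tag{1}$$
Indeed, a sequence of violations with $d(q)\to0$ would accumulate either at a point of $\mathcal N$ where $A$ has rank less than $m$, or at a point of $C$ outside the open set $O$. Fix such a $W$.

Let $M_1,\dots,M_p$ be the components of $\mathrm{bd}(W)$, oriented as boundaries. Let $\mu_j,t_j,\theta_j$ be the data of Lemma 2.4 for $B$ on $M_j$, and let $g_j$ be the degree of $\nu:M_j\to S^{n-1}$. The sum of the $g_j$ is the Brouwer degree of $q\mapsto q-r(q)$ on $\mathrm{int}(W)$, that is, the fixed point index of $r$. The Lefschetz–Hopf theorem (Dold (1972, Section VII.6)) gives
$$\sum_jg_j=\chi(X).\tag{2}$$

*Step 3: an identity on each component.* If $Z=\emptyset$, let $\omega_j$ be the restriction of $r^*\omega$ to $M_j$. Otherwise $\omega=0$ by $(*)$, and we put $\omega_j=0$. On $M_j\times S^{m-1}$ consider
$$\alpha_j=b^*\tau-(-1)^n\nu^*\tau=\big(t_j-(-1)^ng_j\big)\mu_j+\theta_j\sigma,\qquad\beta_j=\sigma-(-1)^m\omega_j.$$
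The class $\alpha_j$ vanishes on the open set where $b(q,y)\ne\nu(q)$, because there $b$ is homotopic to $-\nu$. By Step 1, $\beta_j$ vanishes on the open set where $(q,\nu(q),y)\in O$. By (1) these two sets cover $M_j\times S^{m-1}$, so the cup product $\alpha_j\beta_j$ is zero. Using $\sigma^2=0$, $\mu_j\omega_j=0$ and $\sigma\omega_j=(-1)^{m-1}\omega_j\sigma$, we find
$$0=\alpha_j\beta_j=\Big(\big(t_j-(-1)^ng_j\big)\mu_j+\theta_j\omega_j\Big)\sigma.$$
Define the integer $k_j$ by $\theta_j\omega_j=k_j\mu_j$. Then
$$t_j+k_j=(-1)^ng_j,\qquad j=1,\dots,p.\tag{3}$$
The classes $\omega_j$ are the restrictions of a single class on $W$. For $m=n$ their values on the $M_j$ therefore add up to zero. Together with Lemma 2.4(ii) this shows that
$$\text{all }k_j\text{ are even if }m<n,\qquad\quad\sum_j\theta_jk_j=0\text{ with }\theta_j=\pm1\text{ if }m=n.\tag{4}$$

*Step 4: parity.* Under (a), every $t_j$ is even by Lemma 2.4(i). Under (b), compactness allows us to take $W$ so close to $X$ that the normalized first column of $B$ also omits a unit vector. Then every $t_j$ is zero. By (4), $\sum_jk_j$ is even. Now (2) and (3) show that $\chi(X)$ is even. This contradiction refutes $(*)$.

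*Step 5: the dimension bound.* Let $X$ be convex, with dimension $l$ and relative interior $Y$, and suppose that $\dim Z<l-m$. By duality in the manifold $Y$ (Spanier (1966, Section 6.9)),
$$H_i(Y,Y\setminus Z)\cong H_c^{l-i}(Z\cap Y)=0\qquad\text{for }i\le m.$$
Since $Y$ is contractible, the reduced homology of $Y\setminus Z$ vanishes in degrees up to $m-1$. Hence $H^{m-1}(Y\setminus Z)=0$. But $X\setminus Z$ is a manifold with boundary, and so it is homotopy equivalent to its interior $Y\setminus Z$. This contradicts $H^{m-1}(X\setminus Z)\ne0$. □

Under (a), nothing is asked of $A$ beyond continuity and full rank. Condition (a) holds for every $m\ge2$ when $n$ is odd, for every $m\ge3$ when $n\equiv2\pmod4$, and for $m=n$ unless $n\in\{2,4,8\}$. Cohomological dimension bounds of the kind used in Step 5 are familiar from continuation theory; see Fitzpatrick, Massabò and Pejsachowicz (1986).

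**Example 3.2** A constant matrix satisfies (b), and an upper semi-continuous mapping with closed values has closed graph. Hence Theorem 3.1 contains Theorem 2.2 in every dimension $n\ge2$. For a constant square matrix all $t_j$ vanish and all $\theta_j$ are equal, so that (2), (3) and (4) give $\chi(X)=0$. In this case it is therefore enough to assume $\chi(X)\ne0$.

**Example 3.3** Let $\chi(X)$ be odd and $m>\rho(n)$, and take $\pi(x,v)=\mathbb{R}^n$. We obtain a stationary point theorem. For every matrix field $A$, either $\phi$ has a zero point or $A(x,v)\phi(x)$ contains a positive multiple of $v$ for some $(x,v)\in\mathcal N$.

**Example 3.4** Let $\chi(X)$ be odd, $m>\rho(n)$, and $\phi$ convex-valued. Take $\pi(x,v)=\{z\mid v^\top z\le0\}$. This half-space meets $R(v)$ only in the origin, so Condition 1 is automatic. We obtain the following form of Fan's theorem. If $A$ is a matrix field and
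$$\min_{y\in\phi(x)}v^\top A(x,v)y\le0\qquad\text{for all }(x,v)\in K,$$
then $\phi$ has a zero point.

The next two proofs use a standard observation. If $\phi$ is convex-valued and has no zero point, then there is a continuous $w:X\to\mathbb{R}^m$ with
$$w(x)^\top y>1\qquad\text{for all }x\in X,\ y\in\phi(x).\tag{5}$$
Separation gives such a vector at each point, upper semi-continuity makes it valid nearby, and a partition of unity combines the local choices.

**Theorem 3.5** *Let $X$ be an $\mathcal L$-retract with $\chi(X)$ odd, let $m>\rho(n)$, and let $\phi$ be convex-valued. Let $A$ be a continuous field of $n\times m$ matrices of rank $m$ on $\mathrm{bd}(X)$. If $A(x)\phi(x)\cap T(X,x)\ne\emptyset$ for all $x\in\mathrm{bd}(X)$, then $\phi$ has a zero point.*

**Proof:** We use a selection argument like that of Kryszewski and Siemianowski (2016, Lemma 3.7). Suppose that $Z=\emptyset$ and take $w$ as in (5). By compactness there is $c>0$ such that $\|A(x)y\|\ge c$ whenever $x\in\mathrm{bd}(X)$ and $w(x)^\top y>1$.

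Let $\Phi(x)$ be the set of all $y$ that satisfy $w(x)^\top y>1$ and, in case $x\in\mathrm{bd}(X)$, also $d^\circ(x;A(x)y)<c/L$. Each $\Phi(x)$ is non-empty and convex, and $\{x\mid y\in\Phi(x)\}$ is open in $X$ for each $y$. A partition of unity gives a continuous $f$ with $f(x)\in\Phi(x)$ for all $x$. This function has no zero point.

Let $(x,v)\in\mathcal N$ be the limit of $(q_i,\nu(q_i))$, and put $s_i=\|q_i-r(q_i)\|$. Then
$$d(r(q_i)+s_iv)\ge d(q_i)-s_i\|v-\nu(q_i)\|\ge s_i/L-o(s_i),$$
so $d^\circ(x;v)\ge1/L$. If $A(x)f(x)=\lambda v$ with $\lambda\ge0$, then $\lambda\ge c$ and $d^\circ(x;A(x)f(x))\ge c/L$, which is excluded. This contradicts Example 3.3 applied to $f$. □

With $A$ the identity matrix and Example 3.2 in place of Example 3.3, the same proof gives Theorem 2.3.

In the convex case the matrices may also be singular. Since $A(x,v)y=0^n$ then no longer implies $y=0^m$, Condition 1 must refer to $\phi$ itself.

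**Theorem 3.6** *Let $X$ be convex and $\phi$ convex-valued. Let $A$ be a continuous field of $n\times m$ matrices of constant rank $k>\rho(n)$ on $\mathcal N$, and let $\pi$ be a mapping with closed graph from $\mathcal N$ to the convex subsets of $\mathbb{R}^n$. Assume that for every $(x,v)\in\mathcal N$ the set $A(x,v)\phi(x)\cap\pi(x,v)$ is non-empty, and that it is disjoint from $R(v)$ unless $x\in Z$. Then $\phi$ has a zero point.*

**Proof:** The map $(x,v)\mapsto x+v$ is a homeomorphism from $\mathcal N$ onto the boundary of the convex body $\{q\mid d(q)\le1\}$, on which $\nu$ has degree one. We may therefore identify $\mathcal N$ with $S^{n-1}$ in such a way that $(x,v)\mapsto v$ is homotopic to the identity. Note that $n\ge3$, since $\rho(n)<n$.

Suppose that $Z=\emptyset$ and take $w$ as in (5). The mapping
$$\psi(x,v)=\{y\in\phi(x)\mid A(x,v)y\in\pi(x,v)\}$$
has non-empty convex values. Its graph is compact and lies in the open set defined by $w(x)^\top y>0$ and $A(x,v)y\notin R(v)$. By Cellina (1969), every neighbourhood of the graph of such a mapping contains the graph of a continuous function. So there is a continuous $h:\mathcal N\to\mathbb{R}^m$ with $w^\top h>0$ and $Ah\notin R(v)$ everywhere. Through nowhere vanishing maps, $Ah$ is homotopic to $-v$. Likewise $h$ is homotopic to $w$, and hence to a constant, because $X$ is contractible.

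Consider the vector bundles
$$\xi=\operatorname{im}A/\langle Ah\rangle,\qquad\eta=(\operatorname{im}A)^\perp,\qquad\kappa=\ker A\oplus\mathbb{R}^{n-m},$$
of ranks $k-1$, $n-k$ and $n-k$. The bundle $\xi\oplus\ker A\cong\mathbb{R}^m/\langle h\rangle$ is trivial, and hence so is $\xi\oplus\kappa$. The bundle $\xi\oplus\eta\cong\mathbb{R}^n/\langle Ah\rangle$ is isomorphic to the tangent bundle of $S^{n-1}$.

The equator $S^{n-2}$ is connected, so the three bundles have clutching functions $c_\xi,c_\eta,c_\kappa$ with values in special orthogonal groups. As $\xi\oplus\kappa$ is trivial, $\operatorname{diag}(c_\xi,c_\kappa)$ is null-homotopic in $SO(n-1)$. The clutching function $\operatorname{diag}(c_\xi,c_\eta)$ of the tangent bundle is therefore homotopic to
$$\operatorname{diag}(c_\xi,c_\eta)\operatorname{diag}(c_\xi,c_\kappa)^{-1}=\operatorname{diag}(I_{k-1},c_\eta c_\kappa^{-1}).$$
Thus $S^{n-1}$ has $k-1\ge\rho(n)$ independent vector fields, contrary to (F2). □

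For example, let $n\ne2,4,8$ be even and let $J$ be a skew-symmetric orthogonal matrix. The projections $A(x,v)=I-Jv(Jv)^\top$ have rank $n-1>\rho(n)$. On the unit ball they satisfy the hypotheses with $\phi(x)=\{-x\}$ and $\pi(x,v)=\mathbb{R}^n$.

## 4 Sharpness of the Results

We first show that the bound $\rho(n)$ cannot be lowered on any domain. Let $e^1$ denote the first unit vector.

**Theorem 4.1** *Let $1\le k\le\min\{m,\rho(n)\}$. For every $X$ there is a continuous field $A$ of $n\times m$ matrices of rank $k$ on $\mathcal N$ with $A(x,v)e^1=-v$. Consequently, for $m\le\rho(n)$, Conditions 1 and 2 do not imply that a zero point exists, and Theorem 3.6 fails for $1\le k\le\rho(n)$.*

**Proof:** Take as columns the vector $-v$, the values at $v$ of $k-1$ independent tangent vector fields from (F2), and $m-k$ zero vectors. The constant mapping $\phi(x)=\{e^1\}$ has no zero point, but it satisfies the boundary conditions with $\pi(x,v)=\mathbb{R}^n$. □

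To see which functions and which domains are covered, we need a supply of matrix fields.

**Lemma 4.2** *Let $M$ be as in Lemma 2.4 and let $h,h':M\to S^{n-1}$ be continuous. Suppose that $n$ is even and $\deg h\equiv\deg h'\pmod2$, or that $n$ is odd and $|\deg h|=|\deg h'|$. Then there is a continuous $B:M\to O(n)$ with $Bh=h'$.*

**Proof:** We first find $B_0:M\to O(n)$ with $\deg(B_0h)=\deg h'$. For odd $n$, take $B_0=\pm I$.

Let $n$ be even. In the notation of Lemma 2.4, $\deg(B_0h)=t+\theta\deg h$. The field $I-2uu^\top$ on $S^{n-1}$ has $\theta=-1$ and carries the identity map to the antipodal map. Both maps have degree one, so this field has $t=2$. Hence for a map $u:M\to S^{n-1}$ the field $B_0=I-2uu^\top$ satisfies
$$\deg(B_0h)=2\deg u-\deg h.\tag{6}$$
Since $\deg u$ can be any integer, the required $B_0$ exists.

By Hopf's theorem, maps $M\to S^{n-1}$ of equal degree are homotopic. Thus $(B_0h,h)$ is homotopic to $(h',h)$. Lift this homotopy through the fibre bundle
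$$O(n)\times S^{n-1}\to S^{n-1}\times S^{n-1},\qquad(B,y)\mapsto(By,y),$$
starting from $(B_0,h)$. The end of the lift gives $B$. □

**Example 4.3** Let $X$ be the unit ball, let $m=n\ne2,4,8$ be even, and let $f$ be a continuous function without zero points on the sphere. The hypotheses of Theorem 2.2 make $Af$ homotopic to $-x$ on the sphere, so they force $\deg f=\pm1$. By Lemma 4.2, the hypotheses of Theorem 3.1 can be satisfied whenever $\deg f$ is odd.

For an explicit case, let $D=\operatorname{diag}(-1,1,\dots,1)$ and $A(x)=I-2Dx(Dx)^\top$. Any continuous $f$ that equals $-A(x)x$ on the sphere satisfies $A(x)f(x)=-x$ there. By (6) it has degree $-3$.

We say that $X$ has the *zero point property for $m$ equations* if $\phi$ has a zero point whenever Conditions 1 and 2 of Theorem 3.1 hold for some matrix field $A$ and some $\pi$ with closed graph.

Let $X$ have positive reach. By Federer (1959, Theorem 4.8), for small $\varepsilon>0$ the set $W_\varepsilon=\{q\mid d(q)\le\varepsilon\}$ is a $C^1$ manifold with outward normal $\nu$. Moreover, $(x,v)\mapsto x+\varepsilon v$ is a homeomorphism from $\mathcal N$ onto $\mathrm{bd}(W_\varepsilon)$, with inverse $(r,\nu)$. The degrees $g_1,\dots,g_p$ of $\nu$ on the components of this boundary therefore do not depend on $\varepsilon$. Their sum is $\chi(X)$.

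**Theorem 4.4** *Let $X$ be connected and of positive reach. If $m<n$ and both are odd, assume also that $H^{m-1}(X)=0$. Then $X$ has the zero point property for $m$ equations if and only if $m>\rho(n)$ and the applicable condition in the following table holds.*

| | $n$ even | $n$ odd |
|---|---|---|
| $m=n$ | $\chi(X)$ is odd | $\pm g_1\pm\dots\pm g_p\ne0$ for all choices of signs |
| $m<n$ | some $g_j$ is odd | some $g_j$ is nonzero |

**Proof:** By Theorem 4.1 the inequality $m>\rho(n)$ is necessary, so we assume it.

Suppose that Conditions 1 and 2 hold and $Z=\emptyset$. Steps 1 to 3 of the proof of Theorem 3.1, with $W=W_\varepsilon$, give (3) and (4). If $n$ is even, all $t_j$ are even. Then $\chi(X)$ is even when $m=n$, and all $g_j$ are even when $m<n$. If $n$ is odd, all $t_j$ vanish, so $g_j=-k_j$. For $m=n$ this gives $\sum_j\theta_jg_j=0$. For $m<n$ we have $2\theta_j=0$ when $m$ is even and $\omega_j=0$ when $m$ is odd, so all $k_j$ and all $g_j$ vanish. In each case the condition in the table fails.

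Conversely, suppose that the condition in the table fails. We construct a continuous $f:X\to S^{m-1}$ and a matrix field with $A(x,v)f(x)=-v$. Then $\phi=\{f\}$ satisfies Conditions 1 and 2 with $\pi=\mathbb{R}^n$ and has no zero point.

Let $m<n$. On each component $M_j$ of $\mathrm{bd}(W_\varepsilon)$, Lemma 4.2 applies to the constant map $h=e^1$ and to $h'=-\nu$. It gives $B:\mathrm{bd}(W_\varepsilon)\to O(n)$ with $Be^1=-\nu$. Take $f=e^1$, and let $A(x,v)$ consist of the first $m$ columns of $B(x+\varepsilon v)$.

Let $m=n$. There are integers $l_j$ with sum zero such that $l_j\equiv g_j\pmod2$ if $n$ is even, and $l_j=\pm g_j$ if $n$ is odd. Choose maps $M_j\to S^{n-1}$ of degree $l_j$. By Hopf's extension theorem (Hirsch (1976, Section 5.1)), a map of total degree zero from the boundary of a compact, connected, oriented $n$-manifold to $S^{n-1}$ extends over the manifold. As $W_\varepsilon$ is connected, we obtain an extension $F:W_\varepsilon\to S^{n-1}$. Let $f$ be its restriction to $X$.

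For $q\in W_\varepsilon$ the segment from $q$ to $r(q)$ lies in $W_\varepsilon$, so $f\circ r$ is homotopic to $F$ and has degree $l_j$ on $M_j$. Lemma 4.2 gives $B$ with $B(q)f(r(q))=-\nu(q)$ on $\mathrm{bd}(W_\varepsilon)$. Take $A(x,v)=B(x+\varepsilon v)$. □

In particular, for square systems in even dimension, the assumption that $\chi(X)$ is odd is necessary on every connected compact set of positive reach. The answer also depends on the ambient space. A round two-dimensional sphere has $\chi(X)=2$, so with a constant square matrix the existence result holds in every $\mathbb{R}^n$, $n\ge3$. With variable square matrices it fails in $\mathbb{R}^3$, where $g_1=g_2=1$, holds in $\mathbb{R}^5$, and fails again in $\mathbb{R}^6$.

The classification leaves one case open, namely $m<n$ both odd and $H^{m-1}(X)\ne0$. There the proof shows that an odd $g_j$ is sufficient and that a nonzero $g_j$ is necessary.

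## 5 Zero Points on Polytopes

On a polytope a matrix field can be specified by finitely many matrices, one for each facet. Let
$$P=\{x\in\mathbb{R}^n\mid a^{i\top}x\le b_i,\ i\in I\}$$
be a full-dimensional simple polytope without redundant constraints, and let $I^x$ be the set of constraints that are binding at $x$.

**Theorem 5.1** *Let $X=P$, let $m>\rho(n)$, and let $\phi$ be convex-valued. Let $A_i$, $i\in I$, be $n\times m$ matrices such that for every $x\in\mathrm{bd}(P)$:*

*5.1. Every convex combination of the matrices $A_i$, $i\in I^x$, has rank $m$;*

*5.2. For all $\lambda_i\ge0$, $i\in I^x$, there is $y\in\phi(x)$ with $\sum_{i,j\in I^x}\lambda_i\lambda_j\,a^{i\top}A_jy\le0$.*

*Then $\phi$ has a zero point in $P$.*

**Proof:** The normal cones of $P$ form a complete simplicial fan. So every $v\in\mathbb{R}^n$ has a unique representation $v=\sum_i\lambda_i(v)a^i$ with non-negative coefficients whose support lies in some $I^x$. The coefficients are linear on each cone of the fan and hence continuous. If $v\in N(P,x)$, their support lies in $I^x$.

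Put $A(x,v)=\sum_i\lambda_i(v)A_i$. By Condition 5.1 this is a matrix field. By Condition 5.2, for every $(x,v)\in\mathcal N$ there is $y\in\phi(x)$ with $v^\top A(x,v)y\le0$. The result follows from Example 3.4. □

Condition 5.2 holds, for instance, if at every boundary point $x$ there is $y\in\phi(x)$ with $A_jy\in T(P,x)$ for all $j\in I^x$. Condition 5.1 relates only the matrices of facets that meet.

## 6 Intersection Theorems

Let $D^j$, $j\in\mathcal J$, be finitely many closed subsets of $X$ that cover $X$, and let a vector $c^j\in\mathbb{R}^m$ be attached to each of them. Put $J^x=\{j\mid x\in D^j\}$ and $C(x)=\operatorname{con}\{c^j\mid j\in J^x\}$. Following Herings, Koshevoy, Talman and Yang (2004), we call $x$ an *intersection point* if $0^m\in C(x)$. Their passage from zero points to intersection points carries over to variable matrices.

**Theorem 6.1** *Let $\chi(X)$ be odd and let $A$ be a matrix field for which (a) or (b) of Theorem 3.1 holds. Let $\pi$ be a mapping with closed graph from $K$ to the convex subsets of $\mathbb{R}^n$. Assume that for every $(x,v)\in K$ the set $A(x,v)C(x)\cap\pi(x,v)$ is non-empty, and that its intersection with $R(v)$ is empty or contains $0^n$. Then the covering has an intersection point.*

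**Proof:** The covering is finite and closed, so $J^{x'}\subset J^x$ for all $x'$ near $x$. Hence $\phi(x)=C(x)$ is upper semi-continuous, with non-empty, compact, convex values. The sets $A(x,v)C(x)\cap\pi(x,v)$ are non-empty, compact and convex, and therefore acyclic. Theorem 3.1 gives a zero point of $\phi$, which is an intersection point. □

For convex $X$, $m=n$ and $A$ the identity matrix, this yields the intersection theorem of Herings, Koshevoy, Talman and Yang. For $m>\rho(n)$ the vectors $c^j$ may be read in any frame that moves continuously over the normal bundle. For $m\le\rho(n)$ this freedom is not available, as the field of Theorem 4.1 shows for the single set $D^1=X$ with $c^1=e^1$.
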